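# MEDIAN REGRESSION ON ARBITRARY DESIGNS WHEN THE NOISE IS FLAT OR PEAKED AT ITS MEDIAN

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the model $Y_i=f(x_i)+\epsilon_i$, where $f$ lies in a Besov ball $B^\alpha_{p,q}$ with $\alpha>1/p$ and the errors are i.i.d. Their unknown distribution function is only required to satisfy $|F(t)-1/2|\asymp|t|^\gamma$ near zero, for an unknown $\gamma>0$. No density, symmetry or moment is needed. We construct one estimator that converges, on every deterministic design, at the rate $\max(\sigma_n,n^{-1/(2\gamma)})$. Here $\sigma_n$ is $n^{-\alpha/(2\alpha+1)}$ if $\gamma=1$ or $\gamma>2$, is $(n\log n)^{-\alpha/(2\alpha+1)}$ if $\gamma=2$, and is $n^{-\alpha/(\alpha\gamma+1)}$ otherwise. This holds for all $\alpha$ below the regularity of the wavelets used, and in empirical $L_r$ risk for $r$ below an explicit threshold, which exceeds 2 when $\gamma\ge1$. The rate is minimax up to a constant factor when the design has gaps $O(1/n)$ and the constants defining the noise class are not too tight. The case $\gamma=1$ strengthens the theorem of Antoniadis, Gijbels, and Poggi (2009). The estimator is randomized and is not computationally efficient.

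*Key words and phrases:* Adaptation, Besov ball, irregular median, minimax rate, non-equispaced design, wavelets.

## 1. Introduction and Set-up

We observe
$$Y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $n\ge3$, the $x_i\in[0,1]$ are deterministic and may be repeated, and the $\epsilon_i$ are i.i.d. with an unknown distribution function $F$ of median zero. The signal belongs to the ball $B^\alpha_{p,q}(R)$ of radius $R$ in a Besov space on $[0,1]$, with $1\le p,q\le\infty$ and $\alpha>1/p$, and is identified with its continuous version. Errors are measured by $\|g\|_{n,r}^r=n^{-1}\sum_i|g(x_i)|^r$.

Brown, Cai, and Zhou (2008) obtained the adaptive rate $n^{-\alpha/(2\alpha+1)}$ on equispaced designs by thresholding the wavelet coefficients of binned medians. Antoniadis, Gijbels, and Poggi (2009) treated non-equispaced designs with the same rate as their target. Their Theorem 3.1 is a bound in probability at one point per bin. It requires $\alpha\ge1/p+1/2$, bins of length $O(n^{-3/4})$, and a penalty level that depends on the signal. The noise must have a moment of some positive order, and a density that is positive and three times differentiable near zero.

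We remove the condition on the design and replace those on the noise by
$$a|t|^\gamma\le|F(t)-1/2|\le b|t|^\gamma,\qquad |t|\le1.\tag{1.2}$$
The assumptions of those two papers imply (1.2) with $\gamma=1$. A density that vanishes like a power at the median has $\gamma>1$, and one that blows up like a power has $\gamma<1$. We find the minimax rate for every $\gamma>0$, in the sense of Theorems 3.1 and 3.2, and attain it without knowing $\alpha,p,q,R,\gamma,a$ or $b$. Only an upper bound on $\alpha$ is used.

The rate has two terms. Up to an additive constant, $f$ is identified by the fact that the residuals have the same law everywhere. A dip or a peak in that law is a landmark for aligning the residuals, so it can only help with this part of the problem. The median is needed just once, to fix the constant, and the whole design contributes to that step. The second term is therefore $n^{-1/(2\gamma)}$, the rate of a sample median (Smirnov (1952); see Knight (1998) for linear models).

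Several earlier results are close to ours. Madrid Padilla and Chatterjee (2022) dispense with moments in quantile trend filtering, under linear growth of $F$ at the quantile. Steinwart and Christmann (2011) give upper bounds for kernel methods under the left inequality of (1.2), for bounded responses whose law may vary with the covariate. The gain from a singular density is classical in location models (Ibragimov and Has'minskii (1981)). The rate $n^{-\alpha/(\alpha\gamma+1)}$ is known from boundary regression, where Jirak, Meister, and Reiß (2014) attain it adaptively for Hölder signals on equispaced designs. There the singularity is an endpoint of the support and is located by local extremes, which cannot be done under (1.2).

The $\rho$-estimators of Baraud, Birgé, and Sart (2017) allow singular errors, with Hellinger bounds that involve the distance from the error density to a prescribed family. Adaptation to an unknown noise law has recently been studied by Compton and Valiant (2025) and Wang and Gao (2026) for location, by Compton and Schramm (2026) for linear regression, and by Young, Shah, and Samworth (2026) for local polynomial smoothing. We know of no published determination of the minimax rate in (1.1) under (1.2) with $\gamma\neq1$.

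Section 2 constructs the estimator, Section 3 states the upper and lower bounds, and Section 4 illustrates them. All proofs are in the Appendix.

## 2. The Proposed Procedure

Functions are identified with their vectors of values at the design points when convenient. We write $[z]_s=\max\{-s,\min(z,s)\}$ and $F(u,v]=F(v)-F(u)$. The Euclidean norm is $\|\cdot\|$, and sample medians are lower medians.

**Wavelet codes.** Fix $\alpha_0>0$ and a compactly supported wavelet basis on $[0,1]$ whose regularity and number of vanishing moments exceed $\alpha_0$ (Cohen, Daubechies, and Vial (1993)). Number its levels $j=0,1,\dots$, with the scaling functions at level 0. Level $j$ has at most $\nu2^j$ elements $\psi_{j\lambda}$, where $\nu\ge1$ is fixed. Multiply them by a constant times $2^{-j/2}$, so that $\sum_\lambda|\psi_{j\lambda}|\le1$. If $1/p<\alpha<\alpha_0$, every $f\in B^\alpha_{p,q}(R)$ then has a uniformly convergent expansion $f=\sum f_{j\lambda}\psi_{j\lambda}$ with
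$$\|(f_{j\lambda})_\lambda\|_{\ell_p}\le CR\,2^{-j(\alpha-1/p)}.\tag{2.1}$$

A *code* consists of an integer $L\ge0$ and a finitely supported array of integers $z_{j\lambda}$. With $v_m=\{4(1+|m|)^2\}^{-1}$, its function and its length are
$$g=\sum_{j,\lambda}z_{j\lambda}v_{j-L}\psi_{j\lambda},\qquad \operatorname{len}(g)=8\nu2^L+\sum_{z_{j\lambda}\ne0}\{2\log(1+|z_{j\lambda}|)+(j-L)_+\}.$$

Put $K=\lceil\log n\rceil$. Let $\mathcal A$ consist of the nonempty sets $A=\{i:g(x_i)-g'(x_i)\in I\}$, where $g,g'$ are codes and $I$ is an interval. Minimizing over all such representations of $A$, set
$$w(A)=\min\{\operatorname{len}(g)+\operatorname{len}(g')\}+13K\log n,\qquad \delta(A)=2\sqrt{w(A)/|A|}.$$

**Step 1: comparing residuals.** Draw independent Bernoulli$(1/2)$ variables $\xi_i$, independently of the data. The observations with $\xi_i=0$ are kept for Step 4. A *family* $\mathbf J=(J_l)$ consists of at most $K$ disjoint intervals of the form $(u,v]$, with $u=-\infty$ allowed. For $\phi\in\mathbb R^n$, let $S_\phi(A,\mathbf J)$ be the vector with coordinates
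$$\Big(\frac{\#\{i\in A:\ \xi_i=1,\ Y_i-\phi_i\in J_l\}}{|A|}\Big)^{1/2}.$$
Let $\mathcal C$ be the set of $\phi\in[-\log n,\log n]^n$ such that
$$\|S_\phi(A,\mathbf J)-S_\phi(A',\mathbf J)\|\le\delta(A)+\delta(A')\quad\text{for all }A,A'\in\mathcal A\text{ and all }\mathbf J.\tag{2.2}$$

**Step 2: a shortest code at each accuracy.** Put $t_k=2^{-k}\log n$ and $\hat f_0=0$. For $k\ge1$, let $\hat g_k$ be a shortest code for which some $\phi\in\mathcal C$ satisfies
$$\max_i|\phi_i-(t_k/4)\hat g_k(x_i)|\le t_k/4.$$
Ties are broken by a fixed enumeration, and $\hat g_k=0$ if there is no such code. Set $\hat f_k=(t_k/4)\hat g_k$. The choice is measurable, because (2.2) depends only on the $\xi_i$ and the ordering of the residuals.

**Step 3: combining the accuracies.** Let $m_k$ be the median of the $n$ numbers $\hat f_k(x_i)-\hat f_{k-1}(x_i)$, and define
$$\tilde f=\sum_{k\ge1}\big[\hat f_k-\hat f_{k-1}-m_k\big]_{24t_k}.\tag{2.3}$$

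**Step 4: the additive constant.** Let $\hat m$ be the median of the residuals $Y_i-\tilde f(x_i)$ with $\xi_i=0$, or zero if there are none. The estimator is
$$\hat f=[\tilde f+\hat m]_{\log n}.$$

**Remark 2.1.** Several ingredients are borrowed. Taking the simplest function whose residuals pass a collection of tests follows Davies and Kovac (2001). Estimation through independence of residuals and covariates goes back to Manski (1983), and square roots of interval counts are compared by Compton and Valiant (2025). Test sets built from pairs of candidates are due to Yatracos (1985), and the weights are of the kind used by Barron, Birgé, and Massart (1999). Step 3 is in the spirit of chaining and of the method of Lepskii (1990).

## 3. Theoretical Properties

Throughout, $1\le p,q\le\infty$, $1/p<\alpha<\alpha_0$ and $R>0$. Positive constants $c,C$ may depend on these parameters, on $\gamma,a,b,r$, and on the basis. They never depend on $n$ or $f$, and in upper bounds they do not depend on the design.

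**Assumption on the noise distribution**

(A) $F$ satisfies (1.2) for some $\gamma>0$ and $0<a\le b$.

Put $\gamma^*=2$ if $\gamma=1$, and $\gamma^*=\min(\gamma,2)$ otherwise. Define
$$\sigma_n=\begin{cases}n^{-\alpha/(\alpha\gamma^*+1)},&\gamma\ne2,\\ (n\log n)^{-\alpha/(2\alpha+1)},&\gamma=2,\end{cases}\qquad \rho_n=\max\{\sigma_n,n^{-1/(2\gamma)}\},\qquad \beta=\max\{2\gamma,\gamma^*+1/\alpha\}.$$
Then $\rho_n=n^{-1/\beta}$ unless $\gamma=2$ and $\alpha<1/2$, in which case the two differ by a logarithmic factor.

**Assumption on the design**

The following condition is used only for lower bounds, whose constants may depend on $c_0$.

(B) Every subinterval of $[0,1]$ of length $c_0/n$ contains a design point.

We begin with a bound that holds for every noise law. The visibility of a shift of size about $t$ is measured by
$$\mathcal I(t)=\sup\sum_l\Big(\sqrt{F(u_l,v_l]}-\sqrt{F(u_l-13t,\,v_l-t]}\Big)_+^2.\tag{3.1}$$
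The supremum is over at most $K$ pairs with $-\infty\le u_l\le v_l-t<\infty$ such that the intervals $(u_l-13t,v_l]$ are disjoint.

**Proposition 3.1.** *Consider (1.1) with any design and any $F$. Let $f\in B^\alpha_{p,q}(R)$ and $\|f\|_\infty\le\log n$. With probability at least $1-2/n$, there is a number $\zeta$ such that, for all $k\ge0$,*
$$\#\{i:|\tilde f(x_i)-f(x_i)-\zeta|>40t_k\}\le C\big(t_k^{-1/\alpha}+k\log^2n\big)\sum_{j=1}^k\frac1{\mathcal I(t_j)}.\tag{3.2}$$
*The constant $C$ does not depend on $F$.*

Our main result follows from (3.2) and an analysis of Step 4.

**Theorem 3.1.** *Consider (1.1) with any design, and let $f\in B^\alpha_{p,q}(R)$.*

(i) *If $F$ satisfies* (A) *and $0<r<\beta$, then*
$$\mathbb E\|\hat f-f\|_{n,r}^r\le C\rho_n^r.$$
*For $r\ge\beta$ the risk is at most $C(\log n)^{r+5}/n$.*

(ii) *For any $F$ and $0<r<2+1/\alpha$,*
$$\mathbb E\min_{\zeta\in\mathbb R}\|\tilde f-f-\zeta\|_{n,r}^r\le Cn^{-r\alpha/(2\alpha+1)},$$
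*where $C$ depends on $F$ only through $Q=\sup_vF(v-1,v]>0$.*

**Theorem 3.2.** *For each $\gamma>0$ there are $a_\gamma,b_\gamma>0$ with the following property. Let $a\le a_\gamma$, $b\ge b_\gamma$ and $r>0$. Let $\mathcal R_n$ be the infimum, over all possibly randomized estimators $\check f$, of the supremum of $\mathbb E\|\check f-f\|_{n,r}^r$ over $f\in B^\alpha_{p,q}(R)$ and $F$ satisfying (1.2). For all large $n$:*

(i) *Under* (B), *$\mathcal R_n\ge c\rho_n^r$.*

(ii) *For the design $x_1=0$, $x_2=\dots=x_n=1$, $\mathcal R_n\ge c/n$.*

(iii) *Under* (B), *if the errors are only required to be independent, each with a law satisfying (1.2), the minimax risk is at least $cn^{-r\alpha/(2\alpha\gamma+1)}$.*

Part (i) shows that $\hat f$ adapts to the signal and to the noise at the cost of a constant factor only. By part (ii), the bound $C\rho_n^r$ cannot hold on all designs when $r>\beta$. Since $2\gamma+1/\alpha>\beta$ for $\gamma\ne1$, part (iii) shows that the errors must be identically distributed for the rate $\rho_n$ to be guaranteed at those $\gamma$.

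**Remark 3.1.** For $\gamma=1$ and $r=2$, Theorem 3.1 gives mean squared error $O(n^{-2\alpha/(2\alpha+1)})$. Under the assumptions of Antoniadis, Gijbels, and Poggi (2009), averaging $\hat f$ within bins gives the same bound at their bin points. Indeed, $f$ is then Hölder of order $s=\min(\alpha-1/p,2/3)\ge1/2$, so it varies by $O(n^{-3s/4})$ in a bin. If $s=2/3$, then $3s/4=1/2$. Otherwise $\alpha\le s+1$, and $\alpha/(2\alpha+1)\le(s+1)/(2s+3)\le3s/4$.

The upper bounds rest on three lemmas. The first is a form of the entropy bound of Birman and Solomjak (1967), with one code serving all Besov balls as in Birgé and Massart (2000). We prove it in the form needed here.

**Lemma 3.1.** *We have $\sum_ge^{-\operatorname{len}(g)}\le1$. For every $f\in B^\alpha_{p,q}(R)$ and $t>0$, there is a code $g$ with $\|f-tg\|_\infty\le t$ and $\operatorname{len}(g)\le C(1+t^{-1/\alpha})$.*

**Lemma 3.2.** *Let $S(\mathbf J)$ have coordinates $\{\mathbb P(\epsilon_1\in J_l)/2\}^{1/2}$. For any $F$, the event*
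$$\Omega=\{\|S_f(A,\mathbf J)-S(\mathbf J)\|\le\delta(A)\text{ for all }A\in\mathcal A\text{ and all }\mathbf J\}$$
*has probability at least $1-2/n$.*

For $0<t\le1$, let $\iota(t)=t^{\gamma^*}$ if $\gamma\ne2$ and $\iota(t)=t^2\log(e/t)$ if $\gamma=2$. Put $\iota(t)=1$ for $t>1$. This function is nondecreasing, and
$$n\,\sigma_n^{1/\alpha}\,\iota(\sigma_n)\asymp1.\tag{3.3}$$

**Lemma 3.3.** *For any $F$, $\mathcal I(t)\ge Q^2\min(t,1)^2/16$. Under* (A), *$\mathcal I(t)\ge c\,\iota(t)$ for all $t>0$ if $\gamma\ne2$, and for all $t\ge1/n$ if $\gamma=2$.*

## 4. Examples

If $V$ is standard Cauchy, the heavy-tailed variable $\operatorname{sign}(V)|V|^{1/\gamma}$ satisfies (A). The table gives the rates for the corresponding noise classes when $\alpha=1$ and $p>1$.

| $\gamma$ | $1/2$ | $1$ | $5/4$ | $3/2$ | $3$ |
|---|---|---|---|---|---|
| $\rho_n$, i.i.d. errors | $n^{-2/3}$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-1/6}$ |
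| Lower bound, independent errors | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-2/7}$ | $n^{-1/4}$ | $n^{-1/7}$ |

In general, $\rho_n=O(n^{-\alpha/(2\alpha+1)})$ if and only if $\gamma\le1+1/(2\alpha)$. A positive density at the median is thus not necessary for the classical rate, and a mild zero even improves on it. If $\gamma>1$ and $\alpha\ge1$, then $\rho_n=n^{-1/(2\gamma)}$, so the whole curve is estimated at the rate of a single median. The exponent jumps at $\gamma=1$, and our constants are not uniform in $\gamma$ near that point.

We report no simulations. Step 2 is an exhaustive search, and we do not know a polynomial-time estimator with the same guarantees.

## Appendix

### A.1. Proof of Proposition 3.1

We work on $\Omega$, where $f\in\mathcal C$ by the triangle inequality.

*Two sets with separated errors cannot both be large.* Let $\phi\in\mathcal C$ and $d=\phi-f$. Suppose that $A,A'\in\mathcal A$ have weights at most $W$, and that
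$$t\le d_i-d_{i'}\le13t\qquad(i\in A,\ i'\in A').\tag{A.1}$$
We claim that
$$\min(|A|,|A'|)\le128\,W/\mathcal I(t).\tag{A.2}$$
Take pairs $(u_l,v_l)$ as in (3.1), and put
$$J_l^1=(u_l,v_l],\qquad J_l=\big(u_l-\max_Ad,\ v_l-\min_Ad\big],\qquad J_l^2=(u_l-13t,v_l-t].$$
Then $J_l^1-d_i\subset J_l$ for $i\in A$, and $J_l+d_{i'}\subset J_l^2$ for $i'\in A'$. The second inclusion shows that the $J_l$ are disjoint. Since $Y_i-\phi_i=\epsilon_i-d_i$, we have, coordinate by coordinate,
$$S_f(A,\mathbf J^1)-S_f(A',\mathbf J^2)\le S_\phi(A,\mathbf J)-S_\phi(A',\mathbf J).$$
By (2.2) and the definition of $\Omega$,
$$\|(S(\mathbf J^1)-S(\mathbf J^2))_+\|\le2\delta(A)+2\delta(A')\le8\sqrt{W/\min(|A|,|A'|)}.$$
The square of the left side is half the sum in (3.1). This proves (A.2).

*One accuracy.* Fix $k\ge1$. Lemma 3.1 gives a code $g'$ with $\|f-(t_k/4)g'\|_\infty\le t_k/4$. It is eligible in Step 2, so $\operatorname{len}(\hat g_k)\le\operatorname{len}(g')\le C(1+t_k^{-1/\alpha})$. Let $\phi\in\mathcal C$ be a vector associated with $\hat g_k$ in Step 2, and put
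$$d=\phi-f,\qquad D=(t_k/4)(\hat g_k-g').$$
Then $|d_i-D_i|\le t_k/2$. For every interval $I$, the set $\{i:D_i\in I\}$ is either empty or a member of $\mathcal A$ with weight at most $W=C(t_k^{-1/\alpha}+\log^2n)$.

Let $N_j=\min_{y}\#\{i:|D_i-y|>3t_j\}$. Since $|D_i|\le2t_0+t_k/2$, we have $N_0=0$. For $1\le j\le k$, take $y$ attaining $N_{j-1}$ and divide $[y-6t_j,y+6t_j]$ into 12 consecutive disjoint intervals of length $t_j$. Let $I^*$ be one that contains the most $D_i$.

The intervals at most two places from $I^*$ lie within $3t_j$ of its midpoint. Let $I$ be any of the others, of which there are at most nine. Points of $I$ and $I^*$ are between $2t_j$ and $12t_j$ apart. The two index sets, if nonempty, therefore satisfy (A.1) with $t=t_j$ in a suitable order. The one belonging to $I$ is the smaller, so (A.2) gives
$$N_j\le N_{j-1}+9\cdot128\,W/\mathcal I(t_j).$$
Since $|\hat f_k-f-D|\le t_k/4$, there is a number $y_k$ such that $B_k=\{i:|\hat f_k(x_i)-f(x_i)-y_k|>4t_k\}$ satisfies
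$$|B_k|\le C(t_k^{-1/\alpha}+\log^2n)\sum_{j=1}^k1/\mathcal I(t_j).\tag{A.3}$$
With $y_0=0$, the corresponding set $B_0$ is empty.

*All accuracies.* Let $k^*\le\infty$ be the supremum of the $k$ with $\sum_{l\le k}|B_l|<n/2$. For finite $k$ with $1\le k\le k^*$ and $i\notin B_k\cup B_{k-1}$, the increment $\hat f_k(x_i)-\hat f_{k-1}(x_i)$ is within $12t_k$ of $y_k-y_{k-1}$. These indices form a strict majority, so the same is true of $m_k$. The truncation in the $k$th term of (2.3) is thus inactive at these indices.

Put $\zeta_k=y_k-\sum_{l=1}^km_l$. Then $|\zeta_k-\zeta_{k-1}|\le12t_k$ for $k\le k^*$. Let $\zeta=\zeta_{k^*}$, or $\zeta=\lim\zeta_k$ if $k^*=\infty$, so that $|\zeta-\zeta_k|\le12t_k$.

If $k\le k^*$ and $i\notin\bigcup_{l\le k}B_l$, the first $k$ terms of (2.3) add up to $\hat f_k(x_i)-\sum_{l=1}^km_l$. The other terms contribute at most $24t_k$. Hence
$$|\tilde f(x_i)-f(x_i)-\zeta|\le4t_k+24t_k+12t_k=40t_k.$$
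If $k>k^*$, then $n\le2\sum_{l\le k}|B_l|$. In both cases the left side of (3.2) is at most $2\sum_{l\le k}|B_l|$, and summing (A.3) completes the proof. $\square$

### A.2. Proof of Theorem 3.1

We have $|\hat f|\le\log n$, $|\tilde f|\le24\log n$ and $\|f\|_\infty\le C$. We may therefore assume that $n$ is large. An event of probability $O(1/n)$ contributes $O((\log n)^r/n)$ to the risks, which is within all the stated bounds. So we may also work on $\Omega$ and assume that at least $n/4$ of the $\xi_i$ vanish.

Write $\rho=\rho_n$ and $d_i=\tilde f(x_i)-f(x_i)-\zeta$, and let $M_k=\#\{i:|d_i|>40t_k\}$. Note that $M_0=0$.

*The error up to a constant.* Consider the indices $k$ with $t_k\ge\rho$, all of which are $O(\log n)$. The function $\iota$ grows geometrically along dyadic points of $(0,1]$, so Lemma 3.3 gives $\sum_{j=1}^k1/\mathcal I(t_j)\le C\{1/\iota(t_k)+\log n\}$. Put $G(t)=t^{-1/\alpha}/\iota(t)$ and $\beta_0=\max(\gamma^*,1/\alpha)<\beta$. By (3.2),
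$$M_k\le CG(t_k)\mathbf 1\{t_k\le1\}+C(\log n)^4\min(t_k,1)^{-\beta_0}.\tag{A.4}$$

Let $r<\beta$, and choose $\beta'$ with $\max(r,\beta_0)<\beta'<\beta$. For $\rho\le t\le1$ we claim that $G(t)\le Cn(\rho/t)^{\beta'}$. If $\rho=n^{-1/\beta}$, this follows from $G(t)\le t^{-\beta}$. In the remaining case, $\gamma=2$ and $\alpha<1/2$, relation (3.3) gives $G(\rho)\le Cn$, and
$$G(t)=G(\rho)\Big(\frac\rho t\Big)^\beta\frac{\log(e/\rho)}{\log(e/t)}\le Cn\Big(\frac\rho t\Big)^\beta\Big(1+\log\frac t\rho\Big),$$
which again proves the claim.

The last term of (A.4) is at most $C(\log n)^{4+\beta'}t_k^{-\beta'}$, and $n\rho^{\beta'}$ grows at least like a power of $n$. Thus $M_k\le Cn(\rho/t_k)^{\beta'}$, and
$$\frac1n\sum_i|d_i|^r\le(80\rho)^r+\frac1n\sum_{k\ge1:\,t_k\ge\rho}(80t_k)^rM_k\le C\rho^r.\tag{A.5}$$
For $r\ge\beta$, (A.4) gives $M_k\le C(\log n)^4\min(t_k,1)^{-\beta}$, and $\rho^r\le1/n$. The middle expression of (A.5) is then at most $C(\log n)^{r+5}/n$.

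For part (ii), repeat the proof of (A.5) using the first bound of Lemma 3.3, with $\iota(t)=\min(t,1)^2$, $\gamma^*=2$, $\beta=2+1/\alpha$ and $\rho=n^{-1/\beta}$.

*The constant.* Condition on all the $\xi_i$ and on the observations with $\xi_i=1$. This fixes $\Omega$, $\zeta$ and the $d_i$, while the remaining errors are still i.i.d. with law $F$. The variable $Z=\hat m+\zeta$ is the median of the $\epsilon_i-d_i$ with $\xi_i=0$, and
$$|\hat f(x_i)-f(x_i)|\le|d_i|+\min(|Z|,2\log n).\tag{A.6}$$

Let $b'=a+\max(b,1/2)$. For $0<y\le1$ and all real $d$,
$$F(y+d)\ge\tfrac12+a(y/2)^\gamma-b'|d|^\gamma.$$
For $|d|\le y/2$ this follows from $F(y+d)\ge F(y/2)$. For $|d|>y/2$ it follows from $F(y+d)\ge F(-|d|)\ge\frac12-\max(b,1/2)|d|^\gamma$.

Since $\gamma<\beta$, we can use (A.5) with $r=\gamma$. For a large constant $C_1$ and $C_1\rho\le y\le1$, we obtain
$$\sum_{i:\xi_i=0}\{F(y+d_i)-\tfrac12\}\ge\frac n4a(y/2)^\gamma-Cn\rho^\gamma\ge cny^\gamma.$$
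If $Z>y$, at most half of these indices have $\epsilon_i\le y+d_i$. By Hoeffding's inequality, this has conditional probability at most $\exp(-cny^{2\gamma})$. The event $Z<-y$ is treated symmetrically. The conditional mean of $\min(|Z|,2\log n)^r$ is therefore at most
$$(C_1\rho)^r+2\int_0^1ry^{r-1}e^{-cny^{2\gamma}}dy+2(2\log n)^re^{-cn}\le C\rho^r,$$
because $\rho\ge n^{-1/(2\gamma)}$. Part (i) now follows from (A.6) and the bounds on $\sum_i|d_i|^r$. $\square$

### A.3. Proof of Theorem 3.2

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and $H$ bounds the total variation distance. We use the following form of Le Cam's two-point bound.

(T) Suppose that two models have data laws with $H^2\le1/4$, and signals equal to $\theta$ and $-\theta$ respectively at $m$ design points. Then the two expectations of $\sum|\check f(x_i)-f(x_i)|^r$, the sum being over these points, add up to at least $m\theta^r/2$.

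Indeed, $|z-\theta|^r+|z+\theta|^r\ge\theta^r$, and the two laws overlap in mass at least $1/2$.

*A fixed law.* Let $h(y)=|y|^{\gamma-1}e^{-y^2}/\Gamma(\gamma/2)$. This density satisfies (1.2) with constants depending only on $\gamma$, and
$$H^2(h,h(\cdot-t))\le C\iota(t),\qquad0<t\le1.\tag{A.7}$$
For $\gamma=1$ this is the usual Gaussian bound. For other $\gamma$, the region $|y|\le2t$ contributes at most $Ct^\gamma$. By the Cauchy–Schwarz inequality, the rest contributes at most
$$t^2\int_{|y|>t}\{(\sqrt h)'\}^2\le Ct^2\Big(1+\int_t^1y^{\gamma-3}dy\Big),$$
and (A.7) follows.

*Laws with a movable median.* For $|\theta|\le1$, let $\mu_\theta$ have density $\kappa\,\big||y|-|\theta|\big|^{\gamma-1}$ on $[-2,2]$. Choose $\kappa=\kappa(\gamma)$ so that its total mass is at most $1/4$ for all such $\theta$. Put $\pi_\theta=\{1-\mu_\theta(\mathbb R)\}/2$ and $s_\theta=\operatorname{sign}(\theta)\kappa|\theta|^\gamma/\gamma$. With $\mathcal U$ denoting a uniform law, set
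$$P_\theta=\mu_\theta+(\pi_\theta+s_\theta)\,\mathcal U[3,4]+(\pi_\theta-s_\theta)\,\mathcal U[-4,-3].$$
Then $P_\theta((\theta,\infty))=1/2$.

Let $\theta\ge0$ and $0<t\le1$. The mass of $[\theta,\theta+t]$ is $\kappa t^\gamma/\gamma$. After division by $\kappa/\gamma$, the mass of $[\theta-t,\theta]$ equals $t^\gamma$ if $t\le\theta$, lies in $[\theta^\gamma,2\theta^\gamma]$ if $\theta<t\le2\theta$, and equals $2\theta^\gamma+(t-2\theta)^\gamma$ if $t>2\theta$. All these values lie between $(t/3)^\gamma$ and $3t^\gamma$. Negative $\theta$ is symmetric.

We can therefore choose $a_\gamma,b_\gamma$ so that (1.2) holds for $h$ and for every $P_\theta$ recentred at $\theta$. Since $\mu_\theta=\mu_{-\theta}$ and $\pi_\theta\ge3/8$,
$$H^2(P_\theta,P_{-\theta})=2\big(\sqrt{\pi_\theta+s_\theta}-\sqrt{\pi_\theta-s_\theta}\big)^2\le C|\theta|^{2\gamma}.\tag{A.8}$$

*Proof of* (i). Take $f\equiv\pm\theta$ and i.i.d. observations with law $P_{\pm\theta}$, where $\theta=c_1n^{-1/(2\gamma)}$ and $c_1$ is small. By (A.8) and (T), $\mathcal R_n\ge cn^{-r/(2\gamma)}$.

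For the other term we use Assouad's argument. Divide $[0,1]$ into $N=\lceil\sigma_n^{-1/\alpha}\rceil=o(n)$ equal cells, numbered from 0. The set $\mathcal K$ of cells with at most $2n/N$ design points has at least $N/2$ elements. By (B), the middle half of each cell has at least $n/(4c_0N)$ design points when $n$ is large.

Let $\varphi$ be infinitely differentiable, supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. Put
$$f_\omega(x)=\theta\sum_{k\in\mathcal K}\omega_k\varphi(Nx-k),\qquad\omega\in\{-1,1\}^{\mathcal K},\quad\theta=c_1\sigma_n.$$
For an integer $m>\alpha$, the $m$th modulus of smoothness of $f_\omega$ at step $u$ is at most $C\theta\min\{1,(Nu)^m\}$. Its Besov norm is thus at most $C\theta N^\alpha$, which is at most $R$ for small $c_1$.

Let the errors have density $h$. By (A.7) and (3.3), changing one sign changes the data law by $H^2\le C(n/N)\iota(2\theta)\le1/4$, again for small $c_1$. Applying (T) in each cell and averaging over $\omega$ gives $\mathcal R_n\ge c\sigma_n^r$.

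*Proof of* (ii). Apply (T) to $f(x)=\pm\theta(1-x)$, with error density $h$ and a small constant $\theta$. The two models differ only at $x_1$.

*Proof of* (iii). Use the functions $f_\omega$ with $N=\lceil n^{1/(2\alpha\gamma+1)}\rceil$ and $\theta=c_1n^{-\alpha/(2\alpha\gamma+1)}$. Let the $Y_i$ be independent with laws $P_{f_\omega(x_i)}$. By (A.8), changing one sign gives $H^2\le C(n/N)\theta^{2\gamma}\le1/4$, and we conclude as in (i). $\square$

### A.4. Proofs of Lemmas 3.1, 3.2 and 3.3

**Proof of Lemma 3.1.** We have $\sum_{z\ne0}(1+|z|)^{-2}<1.3$ and $\sum_j2^je^{-(j-L)_+}<5\cdot2^L$. For fixed $L$, the sum of $e^{-\operatorname{len}(g)}$ is therefore at most
$$e^{-8\nu2^L}\prod_{j,\lambda}\big(1+1.3\,e^{-(j-L)_+}\big)\le e^{-\nu2^L}.$$
These bounds add up to less than one.

For the second assertion we may assume $p<\infty$, because (2.1) for $p=\infty$ implies (2.1) for every finite $p$. Let $L\ge0$ be the least integer with $2^{L\alpha}\ge1/t$. Let $z_{j\lambda}$ be $f_{j\lambda}/(tv_{j-L})$ rounded towards zero. Then $\|f-tg\|_\infty\le t\sum_mv_m\le t$, and (2.1) gives
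$$T_j:=\sum_\lambda|z_{j\lambda}|^p\le C2^L\,2^{-(j-L)(\alpha p-1)}(1+|j-L|)^{2p}.$$
In particular, the array is finitely supported.

The $z_{j\lambda}$ are integers and $p\ge1$, so a level $j>L$ contributes at most $(2+j-L)T_j$ to the length. By concavity, a level $j\le L$ contributes at most
$$2\nu2^j\log\{1+T_j/(\nu2^j)\}\le C2^j(1+L-j).$$
Since $\alpha p>1$, the total is at most $C2^L\le C(1+t^{-1/\alpha})$. $\square$

**Proof of Lemma 3.2.** Write $\epsilon_i=F^{-1}(U_i)$ with $U_i$ independent and uniform. Then $\epsilon_i\in(u,v]$ exactly when $U_i\in(F(u),F(v)]$. It suffices to treat the $U_i$ and families of subintervals of $(0,1]$, padded with empty intervals to have $K$ members.

Fix $A$ and a family whose endpoints are multiples of $n^{-3}$. The $K$ counts and their complement form a multinomial vector. Let $\pi$ be its probability vector and $\hat\pi$ its vector of frequencies. There are at most $(n+1)^K$ values of $\hat\pi$, and each has probability at most $\exp\{-|A|\operatorname{KL}(\hat\pi,\pi)\}$ (Cover and Thomas (2006), Section 11.1). Since $\operatorname{KL}(\hat\pi,\pi)\ge\|\sqrt{\hat\pi}-\sqrt\pi\|^2$,
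$$\mathbb P\big(\|\sqrt{\hat\pi}-\sqrt\pi\|>\sqrt{w(A)/|A|}\big)\le(n+1)^Ke^{-w(A)}.$$

There are at most $(n^3+1)^{2K}$ such families, and $(n^3+1)^2(n+1)\le n^{10}$. A pair of codes generates at most $n^2$ sets, so $\sum_Ae^{-w(A)}\le n^{2-13K}$ by Lemma 3.1. The union of the exceptional events thus has probability at most $n^{2-3K}\le1/n$.

Outside a further event of probability at most $1/n$, no grid cell of length $n^{-3}$ contains two of the $U_i$. Given any family, round its endpoints up to the grid. This preserves disjointness, changes each count by at most 2, and changes each probability by at most $n^{-3}$. Using $(\sqrt x-\sqrt y)^2\le|x-y|$, we bound the deviation for the original family by
$$\sqrt{w(A)/|A|}+\sqrt{2K/|A|}+\sqrt{K/n^3}\le\delta(A),$$
since $w(A)\ge13K$. $\square$

**Proof of Lemma 3.3.** An interval of length 1 is covered by at most $2/\min(t,1)$ intervals of length $t$. Hence $\sup_vF(v-t,v]\ge Q\min(t,1)/2$. Take a single pair with $u=-\infty$ in (3.1), and use $\sqrt{F(v)}-\sqrt{F(v-t)}\ge F(v-t,v]/2$. This gives the first bound.

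Under (A) we have $Q\ge a$. This settles the cases $\gamma=1$ and $\gamma>2$, and all $t$ bounded away from zero. We now take $t$ small. If
$$\Delta:=F(v-t,v]-F(u-13t,u]>0,$$
the pair $(u,v)$ contributes at least $\Delta^2/\{4F(u,v]\}$ to (3.1). Below, $M$ is a large integer depending only on $\gamma,a,b$.

Suppose that $\gamma<1$. Take $v=t$, so that $F(v-t,v]\ge at^\gamma$. Divide $(-13Mt,0]$ into $M$ intervals of length $13t$. One of them, $(u-13t,u]$, has mass at most $13^\gamma bM^{\gamma-1}t^\gamma\le at^\gamma/2$. Then $\Delta\ge at^\gamma/2$ and $F(u,v]\le Ct^\gamma$, so $\mathcal I(t)\ge ct^\gamma$.

Suppose that $1<\gamma\le2$. Let $y=13tM^l$, where $l\ge0$ is an integer and $My\le1$. Divide $(y,2y]$ into intervals of length $13t$. One of them, $(u-13t,u]$, has mass at most $52\,b\,y^{\gamma-1}t$. Divide $(2y,My]$ into intervals of length $t$. One of them, $(v-t,v]$, has mass at least
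$$(aM^\gamma-4b)\,y^\gamma\,\frac t{My}\ge53\,b\,y^{\gamma-1}t.$$
Thus $\Delta\ge by^{\gamma-1}t$ and $F(u,v]\le b(My)^\gamma$, so the pair contributes at least $cy^{\gamma-2}t^2$. Taking $l=0$ settles the case $\gamma<2$.

For $\gamma=2$, every admissible $l$ contributes at least $ct^2$. The intervals $(u-13t,v]\subset(y,My]$ are disjoint for different $l$. We can use at least $c\min\{K,\log(1/t)\}$ of them, and this minimum equals $\log(1/t)$ when $t\ge1/n$. $\square$
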